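\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{bound}{Bound}

\newcommand{\p}{{\rm P}}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{A note on the cardinality bounds for the UVW outer bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the cardinality bounds that make the UVW outer bound computable can be improved. For every $n\ge2$, the smallest alphabet sizes that yield the whole region for all broadcast channels with $n$ inputs are $|W|=n+5$ and $|U|=|V|=n$. No bound on $|U|$ or $|V|$ in terms of the output alphabets exists, even for private messages: over channels with two binary outputs, the worst-case rate loss from restricting $U$ and $V$ to $k$ letters is $\Theta(k^{-2})$.
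\end{abstract}

\section{Introduction}

Nair \cite{nai11} reduced the New-Jersey outer bound \cite{lks08} for the two-receiver broadcast channel to the region below, and showed that this region is computable. We ask whether its cardinality bounds can be lowered, or replaced by bounds that depend only on the output alphabets. All alphabets are finite and logarithms are natural.

\begin{bound}\label{bd:uvw}
[UVW outer bound: \cite{nai11}] Let $\cR$ be the union, over all $p(u,v,w,x)$ with $(U,V,W)\to X\to(Y,Z)$, of the non-negative triples satisfying
\begin{align*}
R_0&\le m:=\min\{I(W;Y),I(W;Z)\}\\
R_0+R_1&\le m+I(U;Y|W)\\
R_0+R_2&\le m+I(V;Z|W)\\
R_0+R_1+R_2&\le m+I(U;Y|W)+I(X;Z|U,W)\\
R_0+R_1+R_2&\le m+I(V;Z|W)+I(X;Y|V,W).
\end{align*}
Then $\cR$ contains the capacity region. It is unchanged by the restrictions $|W|\le|X|+5$ and $|U|,|V|\le|X|+1$.
\end{bound}

\begin{remark}
The closest earlier work is as follows.
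\begin{itemize}
\item At $R_0=0$ the region is the UV outer bound \cite{nae07}, for which $|U|,|V|\le|X|+1$ was shown in \cite{naw08}. Bound \ref{bd:uvw} is not always tight \cite{ggny}, but it remains a standard benchmark and is still quoted with the original sizes \cite[Theorem 2]{gln26}.
\item For the one-auxiliary problem of Witsenhausen and Wyner \cite{wiw75}, the bound $|X|+1$ is tight when $|X|\ge3$ \cite{bac23} and is not tight when $|X|=2$ \cite{tac26}.
\item Bounds in terms of the output alphabets are known for degraded channels \cite{gal74}, and for $U$ and $V$ in the $\lambda$-sum-rate of Marton's inner bound \cite[Theorem 2]{gea}.
\end{itemize}
\end{remark}
\medskip

Write $\cR(k_U,k_V,k_W)$ for the union in Bound \ref{bd:uvw} restricted to $|U|\le k_U$, $|V|\le k_V$, $|W|\le k_W$, where $\infty$ means no restriction. As in \cite{nai11}, no convex hull is taken.

Section \ref{se:in} shows that $|X|+5$ is optimal for every input size, including binary inputs, and that $|X|+1$ can be lowered to $|X|$ and no further. Section \ref{se:out} shows that a channel with binary outputs can require a number of letters proportional to $|X|$, and finds the order of the loss when fewer are used.

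\section{Bounds in terms of the input alphabet}\label{se:in}

Let $\Delta$ be the simplex of distributions on the inputs $\{1,\dots,n\}$, and let $\bar q$ be the uniform distribution. Given $p(u,v,w,x)$ with input marginal $p_X$, and a function $\varphi$ on $\Delta$, we average $\varphi$ over the posteriors of $X$:
\[
\varphi_W=\E\,\varphi(p(\cdot|W)),\quad \varphi_U=\E\,\varphi(p(\cdot|U,W)),\quad \varphi_V=\E\,\varphi(p(\cdot|V,W)).
\]
Let $f(q)=I(X;Y)$ and $g(q)=I(X;Z)$ for $X\sim q$. Then
\begin{equation}\label{eq:post}
I(W;Y)=f(p_X)-f_W,\quad I(U;Y|W)=f_W-f_U,\quad I(X;Y|V,W)=f_V,
\end{equation}
and similarly for $Z$.

\begin{claim}\label{cl:in}
Let $n\ge2$. The equality $\cR(k_U,k_V,k_W)=\cR$ holds for all channels with $n$ inputs and arbitrary finite output alphabets if and only if $k_U\ge n$, $k_V\ge n$ and $k_W\ge n+5$.
\end{claim}

\begin{IEEEproof}
Sufficiency is a standard extreme point argument (compare \cite{jan08}). Fix $w$. The non-negative weights on the posteriors $p(\cdot|u,w)$ that reproduce $p(\cdot|w)$ form a polytope whose vertices have at most $n$ non-zero entries. Write $p(u|w)$ as a mixture of vertices, do the same for $p(v|w)$, and append both mixture indices to $W$. Take $U,V$ conditionally independent given $X$ and the new $W$, and relabel them separately for each letter of $W$. Now $|U|,|V|\le n$, and the laws of all three posteriors are unchanged.

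Next vary $p(w)$, keeping $p(u,v,x|w)$ fixed. Preserve $p_X$ ($n$ linear equations) and $f_W,g_W,f_U,f_V,g_V$, and maximize $g_U=I(X;Z|U,W)$. An optimal vertex has at most $n+5$ non-zero entries, and no right-hand side in Bound \ref{bd:uvw} decreases.

For necessity, take $Y=X$ and $Z$ constant. Then $(0,\log n,0)\in\cR$, while the restricted region has $R_1\le\log k_U$. Hence $k_U\ge n$, and likewise $k_V\ge n$. The necessity of $k_W\ge n+5$ follows from Claims \ref{cl:red} and \ref{cl:des} below.
\end{IEEEproof}

\subsection{Nearly identical receivers}

When the two receivers are almost the same, the difference $f-g$ can be given almost any shape. Put $F(q)=2\cdot80^2(1-\sum_xq_x^2)$; the scale is chosen to give integers later. For a continuous $d$ on $\Delta$ that vanishes at the vertices, define
\[
\Sigma=d_V-d_U-|d_W-d_U-d_V|-|d_W-d(p_X)|.
\]
A star denotes evaluation under a distribution $p^*$.

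\begin{claim}\label{cl:red}
Let $p^*$ satisfy $p^*_X=\bar q$ and $F_W^*=F_U^*+F_V^*<F(\bar q)$. Suppose that $W$ takes more than $k$ values under every $p$ such that
\begin{equation}\label{eq:sys}
p_X=\bar q,\quad F_W\le F_W^*,\quad F_U\le F_U^*,\quad F_V\le F_V^*,\quad \Sigma\ge\Sigma^*.
\end{equation}
Then $\cR(\infty,\infty,k)\ne\cR$ for some channel with $n$ inputs.
\end{claim}

\begin{IEEEproof}
Let $\mathcal K$ consist of the non-negative multiples of the functions $q\mapsto I(X;Y)$, over all channels with $n$ inputs. Choosing a channel at random and revealing the choice shows that $\mathcal K$ is a convex cone. Mixing with a useless channel shows that any two members are, up to a common positive factor, the functions $f,g$ of a broadcast channel. This factor only scales the regions, so we ignore it.

Let $H$ be the binary entropy. The binary-output channel $\p(Y=1|x)=\frac13+tv_x$ has
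\[
I(X;Y)=H\big(\tfrac13+t\,q\cdot v\big)-\sum_xq_xH\big(\tfrac13+tv_x\big).
\]
The $r$-th derivative in $t$ at $0$ is $H^{(r)}(\frac13)[(q\cdot v)^r-\sum_xq_xv_x^r]$. It is a uniform limit of finite differences, and $H^{(r)}(\frac13)\ne0$ for $r\ge2$. Powers of linear forms span the polynomials, so by the Weierstrass theorem $d$ lies in the closure of $\mathcal K-\mathcal K$. Dividing the displayed function by $t^2$, summing over the coordinate vectors $v$ and letting $t\to0$ gives a positive multiple of $F$. Thus $F$ is a uniform limit of permutation-invariant functions $F_i\in\mathcal K$.

Choose $f_i',g_i'\in\mathcal K$ with $d_i:=(f_i'-g_i')/2\to d$ uniformly. By adding to both the images of $(f_i'+g_i')/2$ under all non-identity permutations, we make $f_i'+g_i'$ permutation-invariant. Choose positive $\epsilon_i\to0$ such that $G_i:=F_i+\epsilon_i(f_i'+g_i')/2\to F$ uniformly. Being concave and invariant, $G_i$ is maximized at $\bar q$. Let the $i$-th channel have
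\[
f=F_i+\epsilon_if_i'=G_i+\epsilon_id_i,\qquad g=F_i+\epsilon_ig_i'=G_i-\epsilon_id_i .
\]
By \eqref{eq:post}, the first three right-hand sides of Bound \ref{bd:uvw} converge, uniformly in $p$, to
\begin{equation}\label{eq:lim}
F(p_X)-F_W,\qquad F(p_X)-F_U,\qquad F(p_X)-F_V .
\end{equation}
The smaller of the last two equals $G_i(p_X)+\epsilon_i\Sigma_i(p)$ exactly, where $\Sigma_i$ is $\Sigma$ with $d_i$ in place of $d$. Define a triple by
\[
R_1=F_V^*+\eta_i,\quad R_2=F_U^*+\eta_i,\quad R_0+R_1+R_2=G_i(\bar q)+\epsilon_i\Sigma_i(p^*).
\]
If $\eta_i\downarrow0$ slowly enough, then for large $i$ this triple is non-negative and $p^*$ places it in $\cR$.

Suppose that for all large $i$ it is also obtained from some $p_i$ with $|W|\le k$. Carath\'eodory's theorem, applied separately for each $w$, lets us assume $|U|,|V|\le n+2$ without changing $W$. A subsequence of the $p_i$ then converges to some $p$ with $|W|\le k$. The sum-rate constraint reads
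\[
G_i(p_{i,X})+\epsilon_i\Sigma_i(p_i)\ge G_i(\bar q)+\epsilon_i\Sigma_i(p^*).
\]
In the limit it gives $F(p_X)\ge F(\bar q)$, so $p_X=\bar q$. Since $G_i(p_{i,X})\le G_i(\bar q)$, it also gives $\Sigma_i(p_i)\ge\Sigma_i(p^*)$, so $\Sigma\ge\Sigma^*$. The other three constraints and \eqref{eq:lim} give the rest of \eqref{eq:sys}, a contradiction.
\end{IEEEproof}

\subsection{A choice that needs $n+5$ letters}

We work with concave envelopes, as in \cite{wiw75,nai13}. We choose the envelopes first and then fit $d$ to them.

\begin{claim}\label{cl:des}
For every $n\ge2$ there are $d$ and $p^*$ satisfying the hypotheses of Claim \ref{cl:red} with $k=n+4$.
\end{claim}

\begin{IEEEproof}
First let $n=2$ and use the coordinate $t=80(q_1-q_2)$. Then $F(t)=80^2-t^2$ on $[-80,80]$, and $\bar q$ is the point $t=0$. Put
\[
\Omega=\{-80,5,15,70,71,74,75\},\quad \mathcal P=\{-80,20,72,80\},\quad \mathcal Q=\{-80,70,74,75,80\}.
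\]

\emph{The distribution $p^*$.} Let $F^{\mathcal P}$ and $F^{\mathcal Q}$ be the piecewise linear interpolants of $F$ with nodes $\mathcal P$ and $\mathcal Q$. On $[-80,20]$ they equal $60(t+80)$ and $10(t+80)$, so there
\[
e:=F^{\mathcal P}+F^{\mathcal Q}-F=(t+80)(t-10).
\]
As $e(5)<0<e(15)$, we can give the six positive points of $\Omega$ positive weights under which $e$ sums to zero. As $e(-80)=0$, we can then weight $-80$ so that $t$ also sums to zero. Normalizing gives a law $\mu$ with support $\Omega$.

Under $p^*$ let the posterior given $W$ have law $\mu$. Let $U$ split each posterior, preserving its mean, between the two neighbouring nodes of $\mathcal P$; a posterior that is already a node is left alone. Let $V$ do the same with $\mathcal Q$. Then $p_X^*=\bar q$ and $F_W^*=F_U^*+F_V^*<F(0)$.

\emph{The function $d$.} Write $s_+=\max\{s,0\}$, and for $M>6$ let
\[
\Psi(t)=t(t+80)-210(t-20)_+-10(t-70)_+-8(t-72)_+-(t-74)_+-M(t-75)_+ .
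\]
Its successive pieces are
\[
t(t+80),\ \ (t-60)(t-70),\ \ (t-70)^2,\ \ (t-74)^2,\ \ (t-74)(t-75),\ \ (t-75)(t-74-M).
\]
So $\Psi$ vanishes at $-80,0,70,74,75$, equals $425,1425,1$ at $5,15,71$, and is negative on $(75,80]$. In particular $0\le\Psi\le F^{\mathcal P}$ on $\Omega$.

Let $A$ be the concave piecewise linear function that vanishes at $\pm80$ and whose slope drops by $210$ at $20$ and by $8$ at $72$. Set
\[
\sigma=\frac{\Psi_W^*}{A_W^*+2F_U^*}\in(0,1).
\]
This number does not depend on $M$, and we take $M=5000/\sigma$. Let $B$ be the concave piecewise linear function that vanishes at $\pm80$ and for which the slope of $(1+\sigma)B$ drops by $10,1,M$ at $70,74,75$. Then $\ell:=A+(1+\sigma)B-F-\Psi$ is affine.

On $[-80,75]$ we have $B\ge M(t+80)/64$ and $\Psi\le75(t+80)$. Hence $\sigma B>\Psi_+$ on $(-80,80)$. The functions
\[
d^-=-A-F,\qquad d^+=B+F-\Psi_+/\sigma
\]
therefore vanish at $\pm80$ and satisfy $d^-<0<d^+$ in between. Put $d=d^-+\lambda(d^+-d^-)$, where $\lambda$ is a continuous function with values in $[0,1]$ that equals $1$ exactly on $\Omega$ and $0$ exactly on $\{20,72\}$. By Jensen's inequality,
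\[
d^-(0)<d_W^*=\E_\mu d^+<B(0)+F(0)=d^+(0),
\]
so we can choose $\lambda(0)$ to make $d(0)=d_W^*$. By construction,
\begin{align*}
-d&\le A+F &&\text{with equality exactly on }\mathcal P,\\
d&\le B+F &&\text{with equality exactly on }\mathcal Q,\\
\sigma d+A+B&\le\ell+(1+\sigma)F &&\text{with equality exactly on }\Omega.
\end{align*}
The third line is a rearrangement of $d\le B+F-\Psi/\sigma$. It follows that $d_U^*=-A_W^*-F_U^*$ and $d_V^*=B_W^*+F_V^*$. The choice of $\sigma$ now gives
\[
d_W^*=B_W^*+F_W^*-\Psi_W^*/\sigma=d_U^*+d_V^* .
\]

\emph{Uniqueness.} For any $p$ with $p_X=\bar q$, these three inequalities and the concavity of $A,B$ give
\begin{align*}
\Sigma+\sigma d(0)&\le d_V-d_U+\sigma d_W\\
&\le A_U+B_V+F_U+F_V+\sigma d_W\\
&\le A_W+B_W+F_U+F_V+\sigma d_W\\
&\le\ell(0)+(1+\sigma)F_W+F_U+F_V .
\end{align*}
Every step is an equality for $p^*$. If $p$ satisfies \eqref{eq:sys}, then equality must hold in every step and throughout \eqref{eq:sys}. We draw three consequences.
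\begin{itemize}
\item Since $\sigma<1$, the first step gives $d_U+d_V=d_W=d(0)$ and $d_V-d_U=\Sigma^*$. Thus $d_U=d_U^*$ and $d_V=d_V^*$, and the next two steps give $A_W=A_W^*$ and $B_W=B_W^*$.
\item For each $w$, the posteriors $p(\cdot|u,w)$ lie in $\mathcal P$ and in a single linear piece of $A$. Hence $F^{\mathcal P}_W=F_U=F_U^*$. Similarly $F^{\mathcal Q}_W=F_V^*$.
\item The posterior given $W$ lies in $\Omega$.
\end{itemize}
So the law of this posterior is supported on $\Omega$ and agrees with $\mu$ on the functions $1,t,F,A,F^{\mathcal P},B,F^{\mathcal Q}$.

At $(20,72)$ the slopes of $A$ and $F^{\mathcal P}$ drop by $(210,8)$ and $(152,60)$. At $(70,74)$ those of $(1+\sigma)B$ and $F^{\mathcal Q}$ drop by $(10,1)$ and $(154,5)$. Both pairs of vectors are independent, so on $[-80,75]$ the span of the seven functions contains
\[
(t-74)_+,\quad(t-72)_+,\quad(t-70)_+,\quad(t-20)_+,\quad1,\quad t,\quad t^2 .
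\]
The first four determine in turn the masses at $75,74,71,70$. The last three determine those at $-80,5,15$. The law is therefore $\mu$, and $W$ takes at least seven values.

\emph{Larger inputs.} For $\varphi$ on $[-80,80]$ define
\[
\hat\varphi(q)=(q_1+q_2)\,\varphi\Big(80\,\frac{q_1-q_2}{q_1+q_2}\Big),
\]
with value $0$ when $q_1+q_2=0$. Use $\hat d$ in place of $d$. Let $p^*$ be the binary distribution above with probability $2/n$; otherwise let $X$ be uniform on $\{3,\dots,n\}$ and let $W$ reveal it. Let $\hat F$ be the extension of $80^2-t^2$. By strict concavity $F\ge\hat F$, with equality exactly on the edge $q_1+q_2=1$ and at the vertices. In particular $F_W^*=F_U^*+F_V^*<F(\bar q)$ still holds.

Let $p$ satisfy \eqref{eq:sys}, and let $p'$ be $p$ conditioned on $X\in\{1,2\}$. Each of $\hat\varphi_W,\hat\varphi_U,\hat\varphi_V,\hat\varphi(\bar q)$ is $2/n$ times the corresponding quantity for $\varphi$ under $p'$. Hence $p'$ satisfies the binary version of \eqref{eq:sys}. So at least seven letters of $W$ occur with $X\in\{1,2\}$, and $\hat F_W=F_W^*\ge F_W$. The latter forces each posterior given $W$ to lie on the edge or at a vertex. The inputs $3,\dots,n$ then need one further letter each, for a total of $n+5$.
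\end{IEEEproof}

\section{Bounds in terms of the output alphabets}\label{se:out}

For $W$ such a bound is easy. Vary $p(w)$ so as to maximize $I(X;Z|U,W)$ while preserving $p(y)$, $p(z)$ and the five quantities
\[
H(Y|W),\quad H(Z|W),\quad I(U;Y|W),\quad I(V;Z|W),\quad I(X;Y|V,W).
\]
An optimal vertex has $|W|\le|Y|+|Z|+4$. This argument fails for $U$, because reweighting $U$ changes the input distribution that $V$ must share. The next claim shows that the obstacle cannot be removed.

\begin{claim}\label{cl:out}
There are absolute constants $c,c'>0$ such that the following hold for all $k\ge1$.
\begin{enumerate}
\item[(a)] If $|Y|=|Z|=2$ and $(R_0,R_1,R_2)\in\cR$, then the triple with entries $(R_i-\pi^2/k^2)_+$ lies in $\cR(k,k,8)$.
\item[(b)] There is a channel with $|Y|=|Z|=2$ and at most $c'k$ inputs on which the maximum of $R_1+R_2$ over $\cR$ exceeds its maximum over $\cR(k,\infty,\infty)$ by at least $c/k^2$.
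\end{enumerate}
\end{claim}

\begin{remark}
Two comments help to place this claim.
\begin{itemize}
\item The large sum rate in (b) is obtained with $R_0=0$ and $W$ constant, so (b) also holds for the UV outer bound. Exchanging the receivers gives the statement for $V$.
\item Part (a) is routine, and $k^{-2}$ is the known cost of quantizing a fixed channel with binary input \cite{kat19}. That result does not give (b), where the input distribution and all auxiliaries may be chosen afresh.
\end{itemize}
\end{remark}

\begin{IEEEproof}[Proof of (a)]
Write $\p(Y=1|U,W)=\sin^2\omega$ with $\omega\in[0,\pi/2]$. Cut this range into $k$ equal cells, and replace $U$ by the centre $\omega_0$ of the cell containing $\omega$. This does not decrease $I(X;Z|U,W)$. The loss in $I(U;Y|W)$ is $I(U;Y|\omega_0,W)$, which is at most the expected $\chi^2$-divergence of ${\rm Bern}(\sin^2\omega)$ from ${\rm Bern}(\sin^2\omega_0)$. Since $\sin(\omega+\omega_0)\le\sin2\omega_0+\sin\frac{\pi}{4k}\le2\sin2\omega_0$, that divergence is
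\[
\frac{4\sin^2(\omega-\omega_0)\sin^2(\omega+\omega_0)}{\sin^22\omega_0}\le\frac{\pi^2}{k^2}.
\]
Treat $V$ in the same way, and then reduce $W$ to eight letters as above. Each right-hand side in Bound \ref{bd:uvw} remains non-negative and drops by at most $\pi^2/k^2$.
\end{IEEEproof}

\subsection{The channel}

The inputs will lie on a convex curve and form a long path whose steps are alternately almost vertical and almost horizontal. Alternating chords of this kind appear in John's study of the wave equation \cite{joh41}.

We first fix a small $\theta_0>0$ and a smooth function $\phi$, symmetric about $\pi/4$ and compactly supported in $(\theta_0,\pi/2-\theta_0)$, such that
\begin{equation}\label{eq:phi}
\int\phi^2=1,\qquad\int\Lambda^2\le\tfrac14,\qquad\text{where }\Lambda=\phi'\sin2\theta+\tfrac12\phi\cos2\theta .
\end{equation}
To obtain them, take a cutoff $0\le\phi\le1$ that equals $1$ on $[3\theta_0,\pi/2-3\theta_0]$ and has $|\phi'|\le1/\theta_0$. Then $|\Lambda|\le7$, so $\int\Lambda^2/\int\phi^2\to\frac18$ as $\theta_0\to0$. Fix a small $\theta_0$ and normalize.

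The channel has two small parameters $\rho,h>0$. Below, $C$ and the constants in $O(\cdot)$ depend only on $\theta_0$ and $\phi$, and $C$ may change from line to line.

The inputs are the integers $j$ with $\theta_j:=jh\in[\theta_0,\pi/2-\theta_0]$. Let $(\alpha_j,\beta_j)$ equal $(1,1)$, $(1,-1)$, $(-1,-1)$, $(-1,1)$ for $j\equiv0,1,2,3\pmod 4$ respectively, and put
\[
\xi_j=\alpha_j\cos\theta_j,\qquad\zeta_j=\beta_j\sin\theta_j .
\]
Call $\{2i,2i+1\}$ a \emph{$U$-pair} and $\{2i-1,2i\}$ a \emph{$V$-pair}. Within a $U$-pair only the sign $\beta$ changes, and within a $V$-pair only the sign $\alpha$ changes.

Let $D(y)=\log2-H(\frac{1+y}2)$, so that $D''(y)=1/(1-y^2)$. Let $\chi$ be the odd increasing function on $[-1,1]$ with $D(\rho\chi(s))=\rho^2s^2/2$. The map ${\rm sgn}(y)\sqrt{2D(y)}=y+O(y^3)$ is analytic near $0$, so $\chi(s)-s$ and its first two derivatives are $O(\rho^2)$. The channel is given by
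\[
\p(Y=1|j)=\frac{1+y_j}2,\quad\p(Z=1|j)=\frac{1+z_j}2,\qquad y_j=\rho\chi(\xi_j),\quad z_j=\rho\chi(\zeta_j).
\]
We drop the subscript when $j=X$. For any $S\to X\to(Y,Z)$,
\[
I(S;Y)=\E D(\E[y|S])-D(\E y),\qquad I(X;Y|S)=\E D(y)-\E D(\E[y|S]),
\]
and likewise for $Z$. Every input has $D(y_j)+D(z_j)=\rho^2/2$. Therefore, for any auxiliaries $S,T$,
\begin{align}
I(S;Y)+I(T;Z)&=\tfrac{\rho^2}2-I(X;Y|S)-I(X;Z|T)-D(\E y)-D(\E z),\label{eq:s0}\\
I(S;Y)+I(X;Z|S)&=\tfrac{\rho^2}2-I(X;Y|S)-\E D(\E[z|S])-D(\E y),\label{eq:s1}\\
I(T;Z)+I(X;Y|T)&=\tfrac{\rho^2}2-I(X;Z|T)-\E D(\E[y|T])-D(\E z).\label{eq:s2}
\end{align}

\subsection{Sum rate with unrestricted alphabets}

\begin{claim}\label{cl:ach}
For fixed small $\rho$ and $h\to0$, the region $\cR$ contains a triple with $R_0=0$ and
\[
R_1+R_2\ge\tfrac{\rho^2}2\Big[1-\big(\tfrac14+C\rho^2+o(1)\big)h^2\Big].
\]
\end{claim}

\begin{IEEEproof}
Put $\gamma=\frac12\phi\sin2\theta-\phi'\cos2\theta$ and $\phi_j=\phi(\theta_j)+(-1)^j\frac h2\gamma(\theta_j)$. Let $\p(X=j)$ be proportional to $\phi_j^2$; the normalizing factor is $(1+o(1))h$. Let $W$ be constant, and let $U$ and $V$ be the $U$-pair and the $V$-pair containing $X$. The largest $R_1+R_2$ allowed by this choice is the minimum of \eqref{eq:s0}--\eqref{eq:s2} with $S=U$ and $T=V$.

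Both sign sequences consist of blocks $(1,-1,-1,1)$, which annihilate affine functions, and $(-1)^j\alpha_j=\beta_j$. Summing block by block gives $\E y,\E z=O(h^2)$. So $D(\E y)$ and $D(\E z)$ are $o(h^2)$. It remains to bound each of the other four subtracted terms by $\frac{\rho^2h^2}2(\frac18+C\rho^2+o(1))$.

Given $U=\{j,j+1\}$, the variance of $\xi$ is at most $\frac14(\cos\theta_j-\cos\theta_{j+1})^2=\frac{h^2}4\sin^2\theta_j+O(h^3)$. By symmetry $\int\phi^2\sin^2\theta=\frac12$. Since $D''$ and $\chi'$ are $1+O(\rho^2)$ on the relevant ranges, the bound for $I(X;Y|U)$ follows. The term $I(X;Z|V)$ is handled in the same way.

Put $s(\theta)=\chi(\sin\theta)$ and $s_j=s(\theta_j)$. A $U$-pair $\{j,j+1\}$ contributes to $\E(\E[z|U])^2$ the factor $(1+o(1))h\rho^2$ times
\begin{align*}
\frac{(\phi_{j+1}^2s_{j+1}-\phi_j^2s_j)^2}{\phi_j^2+\phi_{j+1}^2}
&\le(s_j+s_{j+1})\big(\phi_{j+1}\sqrt{s_{j+1}}-\phi_j\sqrt{s_j}\big)^2\\
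&=2h^2\big[s(\phi'-\gamma)+\tfrac12s'\phi\big]^2(\theta_j)+O(h^3),
\end{align*}
where the inequality is Cauchy--Schwarz. By the choice of $\gamma$, the bracket equals $\Lambda\cos\theta+O(\rho^2)$. The pairs are spaced $2h$ apart, and $\int\Lambda^2\cos^2\theta=\frac12\int\Lambda^2\le\frac18$ by symmetry and \eqref{eq:phi}. This gives the bound for $\E D(\E[z|U])$.

For $\E D(\E[y|V])$, take $s=\chi(\cos\theta)$. Now $j$ is odd, so the bracket is $s(\phi'+\gamma)+\frac12s'\phi=\Lambda\sin\theta+O(\rho^2)$, and the same bound follows.
\end{IEEEproof}

\subsection{Sum rate with $k$ letters}

\begin{claim}\label{cl:con}
There is a constant $\eta>0$ such that, whenever $\rho^2\le\eta$ and $kh\le\eta$, every triple in $\cR(k,\infty,\infty)$ satisfies
\[
R_1+R_2\le\tfrac{\rho^2}2\Big[1-\big(\tfrac14+\eta\big)h^2\Big].
\]
\end{claim}

\begin{IEEEproof}
Suppose some triple violates the inequality, and put $S=(U,W)$ and $T=(V,W)$. Bound \ref{bd:uvw} implies that $R_1+R_2$ is at most each of \eqref{eq:s0}--\eqref{eq:s2}. Using $D''\ge1$ and $\chi'=1+O(\rho^2)$, we get
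\begin{gather}
\E\Var(\xi|S)+\E\Var(\zeta|T)\le(\tfrac14+C\eta)h^2,\label{eq:var}\\
\E(\E[z/\rho\,|S])^2+\E(\E[y/\rho\,|T])^2\le Ch^2.\nonumber
\end{gather}
Each of $\beta$ and $\zeta$ has the form $(z/\rho)\psi(\xi)$, with $\psi$ bounded and Lipschitz on $|\xi|\le\cos\theta_0$; for $\beta$, take $\psi(\xi)=1/\chi(\sqrt{1-\xi^2})$. Replacing $\psi(\xi)$ by $\psi(\E[\xi|S])$ costs $O(h)$ in mean absolute value, by \eqref{eq:var}. The same applies to $\alpha$ and $\xi$ given $T$. Hence
\begin{equation}\label{eq:mean}
\E\big|\E[\beta|S]\big|+\E\big|\E[\zeta|S]\big|+\E\big|\E[\alpha|T]\big|+\E\big|\E[\xi|T]\big|\le Ch .
\end{equation}
As $\xi^2+\zeta^2=1$, this gives $\E\Var(\zeta|S)+\E\Var(\xi|T)\ge1-Ch$. Let $\tau=\tan(h/2)\ge h/2$. Combining with \eqref{eq:var} and $h\le\eta$,
\begin{equation}\label{eq:form}
\E\big[\Var(\xi|S)-\tau^2\Var(\zeta|S)\big]+\E\big[\Var(\zeta|T)-\tau^2\Var(\xi|T)\big]\le C\eta h^2 .
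\end{equation}

\emph{The posteriors concentrate on pairs.} Any two inputs satisfy $|\xi_i-\xi_j|\ge h|i-j|\sin\theta_0$. There are two cases.
\begin{itemize}
\item If $\alpha_i\ne\alpha_j$, or if both signs agree, then $|\xi_i-\xi_j|\ge|\zeta_i-\zeta_j|\sin\theta_0\ge3\tau|\zeta_i-\zeta_j|$ for small $\eta$.
\item If $\alpha_i=\alpha_j$ and $\beta_i\ne\beta_j$, then $i-j$ is odd and $|\xi_i-\xi_j|=\tan(h|i-j|/2)\,|\zeta_i-\zeta_j|$. The factor is $\tau$ for a $U$-pair and at least $3\tau$ otherwise.
\end{itemize}
Thus $(\xi_i-\xi_j)^2-\tau^2(\zeta_i-\zeta_j)^2$ vanishes when $i,j$ lie in the same $U$-pair, and is at least $h^2(i-j)^2/C$ otherwise. The same holds for $V$-pairs with $\xi$ and $\zeta$ exchanged.

Let $X'$ be a conditionally independent copy of $X$ given $S$, and let $X''$ be one given $T$. Primes on other variables refer to these copies. Let $\mathcal E'$ be the event that $X,X'$ lie in different $U$-pairs, and $\mathcal E''$ the event that $X,X''$ lie in different $V$-pairs. A variance is half the mean square difference of independent copies, so \eqref{eq:form} and \eqref{eq:var} give
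\begin{equation}\label{eq:bad}
\E[(X-X')^2 1_{\mathcal E'}]+\E[(X-X'')^2 1_{\mathcal E''}]\le C\eta,\qquad
\p(\alpha\ne\alpha')+\p(\beta\ne\beta'')\le Ch^2 .
\end{equation}

\emph{Counting the pairs.} For each $(u,w)$ choose a most likely $U$-pair, and call it \emph{marked for $w$}. At most $k$ pairs are marked for each $w$. Since $\max_ip_i\ge\sum_ip_i^2$ for any distribution, the pair containing $X$ is marked for $W$ with probability at least $1-\p(\mathcal E')\ge1-C\eta$.

Let $N_w(j)$ count the pairs $\{2i,2i+1\}$ marked for $w$ with $2i+1\le j$. This function lies in $[0,k]$, is $1$-Lipschitz, rises by one across each marked pair, and is constant on each $V$-pair. Put $N=N_W(X)$ and $\Theta=\E[\alpha\beta N]$. Both $S$ and $T$ contain $W$. Writing $\Theta$ as an expected conditional covariance plus an expected product of conditional means, and using \eqref{eq:mean}, we obtain
\begin{align}
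\Theta&=\E\big[\tfrac12(\beta-\beta')(\alpha N-\alpha'N')\big]+O(kh),\label{eq:t1}\\
\Theta&=\E\big[\tfrac12(\alpha-\alpha'')(\beta N-\beta''N'')\big]+O(kh).\label{eq:t2}
\end{align}

In \eqref{eq:t1} the integrand has absolute value at most $2k$ when $\alpha\ne\alpha'$, and at most $|X-X'|$ otherwise. By \eqref{eq:bad}, the event $\mathcal E'$ contributes $O(kh^2+\eta)=O(\eta)$. Outside $\mathcal E'$, the identity $\alpha_j\beta_j=(-1)^j$ shows that the integrand is $-1$ if $\beta\ne\beta'$ and the pair is marked, and is $0$ otherwise. Moreover
\[
\p(\beta\ne\beta')=\tfrac12-\tfrac12\E(\E[\beta|S])^2\ge\tfrac12-Ch .
\]
Therefore $\Theta\le-\frac12+C\eta$.

In \eqref{eq:t2} the event $\mathcal E''$ contributes $O(\eta)$ for the same reason. Outside $\mathcal E''$ we have $\beta=\beta''$ and $N=N''$, so the integrand vanishes. Therefore $|\Theta|\le C\eta$. The two estimates contradict each other when $\eta$ is small.
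\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim \ref{cl:out}(b)]
Fix $\rho$ so small that $\rho^2\le\eta$ and the term $C\rho^2$ in Claim \ref{cl:ach} is at most $\eta/4$. Take $h=\eta/k$, so that the channel has $O(k)$ inputs. For $k$ at least some $k_0$, the term $o(1)$ is also at most $\eta/4$. Claims \ref{cl:ach} and \ref{cl:con} then leave a gap of at least $\rho^2\eta h^2/4=\rho^2\eta^3/(4k^2)$. For $k<k_0$, use the channel built for $k_0$ and adjust $c$ and $c'$.
\end{IEEEproof}

\section{Conclusion}

As functions of the input size, the best cardinality bounds for the UVW region are $|W|\le|X|+5$ and $|U|,|V|\le|X|$. Binary outputs allow $W$ to have eight letters, but $U$ may still need a number of letters proportional to $|X|$. For such channels, accuracy $\epsilon$ takes $\Theta(\epsilon^{-1/2})$ letters in the worst case.

Two questions remain. The channels of Section \ref{se:in} come from an approximation argument, and we do not know how small their output alphabets can be. We also have not determined the order of the loss in Claim \ref{cl:out} for larger output alphabets.

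\begin{thebibliography}{99}

\bibitem{nai11} C. Nair, \emph{A note on outer bounds for broadcast channel}, arXiv:1101.0640, 2011.

\bibitem{lks08} Y. Liang, G. Kramer, and S. Shamai, \emph{Capacity outer bounds for broadcast channels}, Proc. IEEE Information Theory Workshop, 2008.

\bibitem{nae07} C. Nair and A. El Gamal, \emph{An outer bound to the capacity region of the broadcast channel}, IEEE Trans. Inform. Theory \textbf{53} (2007), 350--355.

\bibitem{naw08} C. Nair and Z. V. Wang, \emph{On the inner and outer bounds for 2-receiver discrete memoryless broadcast channels}, arXiv:0804.3825, 2008.

\bibitem{ggny} Y. Geng, A. Gohari, C. Nair, and Y. Yu, \emph{On Marton's inner bound and its optimality for classes of product broadcast channels}, arXiv:1105.5438.

\bibitem{gln26} A. Gohari, Y. Liu, and C. Nair, \emph{The capacity region for classes of sum-broadcast channels}, arXiv:2606.12839, 2026.

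\bibitem{wiw75} H. S. Witsenhausen and A. D. Wyner, \emph{A conditional entropy bound for a pair of discrete random variables}, IEEE Trans. Inform. Theory \textbf{21} (1975), 493--501.

\bibitem{bac23} E. Benger, S. Asoodeh, and J. Chen, \emph{The cardinality bound on the information bottleneck representations is tight}, arXiv:2305.07000, 2023.

\bibitem{tac26} D. Tang and J. Chen, \emph{On the cardinality of optimal representations in the binary-source information bottleneck}, arXiv:2610.06627, 2026.

\bibitem{gal74} R. G. Gallager, \emph{Capacity and coding for degraded broadcast channels}, Probl. Peredachi Inf. \textbf{10} (1974), no. 3, 3--14.

\bibitem{gea} A. Gohari, A. El Gamal, and V. Anantharam, \emph{On Marton's inner bound for the general broadcast channel}, arXiv:1006.5166.

\bibitem{jan08} S. Jana, \emph{Alphabet sizes of auxiliary variables in canonical inner bounds}, arXiv:0810.1973, 2008.

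\bibitem{nai13} C. Nair, \emph{Upper concave envelopes and auxiliary random variables}, Int. J. Adv. Eng. Sci. Appl. Math. \textbf{5} (2013), 12--20.

\bibitem{kat19} A. Kartowsky and I. Tal, \emph{Greedy-merge degrading has optimal power-law}, IEEE Trans. Inform. Theory \textbf{65} (2019), 917--934.

\bibitem{joh41} F. John, \emph{The Dirichlet problem for a hyperbolic equation}, Amer. J. Math. \textbf{63} (1941), 141--154.

\end{thebibliography}

\end{document}
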